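# Quiet Events in Noise-Driven Oscillators: The Smallest "Unruly" Peak of the Linearized Poincaré Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective diffusion of the events produced by a noisy oscillator can rise to a large peak as the noise strength increases. Karamchandani analyzed this "unruliness" for planar oscillators whose events are crossings of an interval on a Poincaré section. We ask how far the peak can be lowered when the oscillator and the event set are chosen freely. We work with the same linearized Poincaré map, on a $d$-dimensional section, with real transverse decay rates at least $\kappa>0$.

We first prove a lower bound on the temporal variance growth rate that holds for every Borel event set and every correlation between phase and amplitude noise. For $d=1$ it does not depend on $\kappa$. For bounded event sets containing a neighborhood of the limit-cycle point, $d\ge2$ and $\kappa\le1$, it forces a peak of order at least $\kappa^{(2d-3)/(2d-1)}$. We then construct, for each $d\ge2$ and all small $\kappa$, an oscillator and a non-convex event set that stay below this height, up to a power of $\log(1/\kappa)$, at all noise strengths simultaneously. The exponent is therefore sharp. For three-dimensional oscillators it equals $1/3$.

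## 1 Introduction

### 1.1 Background: Events, Effective Diffusion, and Unruliness

Many oscillators communicate only through some of their cycles. Karamchandani [1] models these *events* as crossings of a Poincaré section inside a subset $E$. Their irregularity is measured by the temporal variance growth rate (TVGR) $\mathcal V$ of the event count, which is twice the effective phase diffusion coefficient.

As the noise increases, the probability $\mathcal E$ that a crossing is an event falls from $1$ to $0$. For a planar oscillator and an interval $E$, it is shown in [1] that the "Markov-only" component of $\mathcal V$ is at least $\mathcal E(1-\mathcal E)$. This component therefore reaches $1/4$, which is the source of the unruly peak.

Two issues are left open there. A mixed term, coupling events to crossing times, can be negative, and it makes part of the planar phase diagram "unclear". Higher dimensions are treated only heuristically, in a limit without memory between crossings. It is thus natural to ask whether a peak of order one is inevitable.

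### 1.2 Going Beyond Intervals: Arbitrary Event Sets

We answer this question within the linearized model. Let the section have dimension $d$, let the transverse decay rates be real and at least $\kappa$, and put

$$
q=\min(\mathcal E,1-\mathcal E),\qquad 
\theta=\begin{cases}0,&d=1,\\[2pt] \dfrac{2d-3}{2d-1},&d\ge2.\end{cases}
$$

We show that every event set satisfies $\mathcal V\ge c_d\min\{q,\;q^{1-\theta}\kappa^\theta\}$. For $d\ge2$ and small $\kappa$, we construct an example whose peak is $\kappa^\theta$ up to logarithms. A peak of order one is therefore inevitable in the plane and in no higher dimension.

The closest earlier bounds depend on the shape of $E$. For symmetric convex sets, Royen's Gaussian correlation inequality [2] makes all covariances between events nonnegative. It thus extends the bound $\mathcal E(1-\mathcal E)$ to every dimension, and the version of Nakamura and Tsuji [3] does the same for centered convex sets. Fluctuations of level cuts and zeros of scalar Gaussian processes are bounded below in [4, 5]. The bound for general Markov chains in [6] is expressed through holding probabilities, which vanish here. We know of no earlier quantitative bound for arbitrary $E$ in this model, nor of a matching example.

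Several ingredients are borrowed. Exponentiating an integer count with small fluctuations to obtain an eigenfunction is the idea of Aizenman, Goldstein and Lebowitz [7]. We combine a quantitative form of it with Gordin's martingale decomposition [8] and a comparison of consecutive transition kernels, as in the zero–two law [9]. Lemma 1 is an inequality of Turán and Bernstein type for exponential sums (cf. [10]). The example is a discrete version of Kolmogorov's hypoelliptic diffusion [11]. Its event set uses randomized rounding [12] on a binary tree of partial counts, similar to the counters of [13].

### 1.3 Organization of the Paper

Section 2 sets up the model and Section 3 states the results. The lower bound is proved in Section 4 and the example is constructed in Section 5. Extensions and a discussion follow in Sections 6 and 7. Three technical steps are carried out in the Supplementary Information (SI).

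## 2 The Temporal Variance Growth Rate for Linearized Dynamics

Write $\sigma=\sqrt{2D_{in}}$ for the noise amplitude and $\sigma X_k\in\mathbb R^d$ for the position of the $k$th crossing. The linearized map and crossing intervals of [1] are

$$
X_{k+1}=\Lambda X_k+B\xi_k,\qquad 
\Delta T_k=1+\sigma\, m_S\cdot(X_{k+1}-X_k)-\sigma\, z_G\cdot\xi_k. \tag{1}
$$

Here the $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^{d+1}$, and $\Lambda=\operatorname{diag}(e^{-\kappa_1},\dots,e^{-\kappa_d})$ with real $\kappa_i\ge\kappa>0$. The averaged isostable response $B$, the averaged phase response $z_G$ and the section slope $m_S$ are arbitrary, except that the stationary covariance $\Gamma_{ss}$ of $X_k$ must be nonsingular. We call such a system an *oscillator*, and we take $(X_k)$ stationary.

For a Borel set $E$, let $f(x)=1_E(\sigma x)$ and $\mathcal E=\mathbb E f(X_0)$. We adopt the formula of [1] as the definition of the TVGR:

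$$
\mathcal V=\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{k<n}\big(f(X_k)-\mathcal E\,\Delta T_k\big).
$$

The Markov-only component $\mathcal V_0$ is the same limit with $\Delta T_k$ omitted. Since the $m_S$ term telescopes,

$$
\sqrt{\mathcal V}\le\sqrt{\mathcal V_0}+\sigma\mathcal E|z_G|. \tag{2}
$$

Throughout, $c$ and $C$ denote positive constants depending only on $d$, and $\Delta$ applied to a sequence is the forward difference. The following estimate is proved in SI Section S1.

**Lemma 1.** *Let $\phi(k)=\sum_{i=1}^d a_ie^{-\kappa_ik}$, with vector coefficients $a_i$ and real $\kappa_i\ge\kappa$. For $k\ge n\ge4d$ and $r\in\{0,1\}$,*

$$
|\Delta^r\phi(k)|^2\le C\,n^{-1-2r}\,(k/n)^{2d-2-2r}\,e^{-\kappa k/2}\sum_{0\le j<n}|\phi(j)|^2 .
$$

We apply it to $\phi_a(k)=B^T\Lambda^ka$ for $a\in\mathbb R^d$. If $Q_n$ is the covariance of $X_n$ given $X_0$, then

$$
a^TQ_na=\sum_{k<n}|\phi_a(k)|^2,\qquad 
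\operatorname{var}(a\cdot\Lambda^nX_0)=\sum_{k\ge n}|\phi_a(k)|^2. \tag{3}
$$

In particular, $Q_n$ is nonsingular for $n\ge4d$.

Let $P$ be the transition operator, and let $\chi(n)$ be the norm of $P^n$ on mean-zero functions in $L^2$. For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear functions [14]. Hence

$$
\chi(n)^2=\sup_{a\ne0}\frac{\operatorname{var}(a\cdot\Lambda^nX_0)}{\operatorname{var}(a\cdot X_0)}, \tag{4}
$$

which decays geometrically. The limits above therefore exist.

## 3 Main Results

**Theorem 2 (lower bound).** *For every $d\ge1$ there is $c_d>0$ such that every oscillator, every Borel set $E$ and every $\sigma>0$ satisfy*

$$
\mathcal V\ge c_d\min\{q,\;q^{1-\theta}\kappa^\theta\}.
$$

For $d\ge2$, put $H=1/2$ if $d=2$ and $H=1$ if $d\ge3$. Note that $H>\theta$.

**Theorem 3 (example).** *Let $d\ge2$ and let $\kappa$ be sufficiently small. There are $\Lambda$, with all $\kappa_i\ge\kappa$, and $B$, with $BB^T$ nonsingular, that have the following property. For any $z_G$ and $m_S$ there is a bounded, connected, polyhedral set $E=-E$, containing a neighborhood of $0$, such that*

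$$
\mathcal V\le C\log^C(1/\kappa)\,\big(q^{1-\theta}\kappa^\theta+\kappa^H\big)\qquad\text{for all }\sigma>0.
$$

The example matches Theorem 2, up to logarithms, at every noise strength with $q\ge\kappa$ when $d\ge3$, and with $q\ge\kappa^{1/4}$ when $d=2$.

Let $\mathcal P_d(\kappa)$ be the infimum of the peak $\sup_\sigma\mathcal V$, taken over all oscillators with $\kappa_i\ge\kappa$ and all bounded Borel sets $E$ containing a neighborhood of $0$. For such a set, $\mathcal E$ passes continuously from $1$ to $0$ and so takes the value $1/2$. The two theorems give the following.

**Corollary 4.** *We have $\mathcal P_1(\kappa)\ge c$ for all $\kappa>0$. For $d\ge2$ and small $\kappa$,*

$$
c\,\kappa^{\frac{2d-3}{2d-1}}\le\mathcal P_d(\kappa)\le C\,\kappa^{\frac{2d-3}{2d-1}}\log^C(1/\kappa).
$$

## 4 The Lower Bound

If the TVGR is small, then $P$ has an approximate eigenfunction that rotates by the angle $2\pi\mathcal E$ at each step. On the other hand, $P^n$ changes little with $n$ once $n$ is large. We quantify the second statement first.

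### 4.1 Consecutive Transition Kernels

Define $\beta_n=\sup_{|u|\le1}\|P^{n+1}u-P^nu\|_1$, where $u$ is complex-valued and the norm is taken under the stationary law.

**Lemma 5.** *For $n\ge4d$ we have $\beta_n\le C/n$ if $d=1$, and*

$$
\beta_n\le C\big(n^{-1}+\kappa^{-(d-3/2)}n^{-(d-1/2)}\big)\quad\text{if }d\ge2.
$$

*Proof.* Given $X_0=x$, the two kernels are $N(\Lambda^{n+1}x,Q_{n+1})$ and $N(\Lambda^nx,Q_n)$. Let $t_i\ge0$ be the eigenvalues of $Q_n^{-1/2}(Q_{n+1}-Q_n)Q_n^{-1/2}$. Pinsker's inequality and the formula for Gaussian relative entropy give

$$
\beta_n^2\le \mathbb E\big|Q_n^{-1/2}(\Lambda^{n+1}-\Lambda^n)X_0\big|^2+\sum_i\big(t_i-\log(1+t_i)\big).
$$

By (3) and Lemma 1 with $r=0$, each $t_i\le C/n$. The last sum is therefore at most $C/n^2$.

Next, $\operatorname{var}\big(a\cdot(\Lambda^{n+1}-\Lambda^n)X_0\big)=\sum_{k\ge n}|\Delta\phi_a(k)|^2$. By Lemma 1 with $r=1$, the expectation above is at most

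$$
Cn^{-3}\sum_{k\ge n}(k/n)^{2d-4}e^{-\kappa k/2}.
$$

This is at most $Cn^{-2}$ for $d=1$, and at most $Cn^{1-2d}\kappa^{3-2d}$ for $d\ge2$. ∎

### 4.2 Proof of Theorem 2

Assume $q>0$, and write $\mathrm e(t)=e^{2\pi it}$. Put

$$
h=\sum_{k\ge0}P^k(f-\mathcal E),\qquad \zeta=\sigma\mathcal Ez_G,\qquad W_t=\sum_{k<t}\xi_k.
$$

Then

$$
M_t=\sum_{k<t}\big(f(X_k)-\mathcal E\big)+h(X_t)-h(X_0)+\zeta\cdot W_t
$$

is a martingale with stationary increments $h(X_{k+1})-Ph(X_k)+\zeta\cdot\xi_k$. Thus $\mathbb EM_t^2=t\mathcal V$. Because $f$ is integer-valued,

$$
\mathrm e(M_t)=\mathrm e\big(h(X_t)-h(X_0)-t\mathcal E+\zeta\cdot W_t\big). \tag{5}
$$

Let $m=\lceil1/(4q)\rceil$. Then $m\le1/q$ and $\cos(2\pi m\mathcal E)\le0$. By Lemma 5 we can choose $n$ so that

$$
m\beta_n\le\tfrac12,\qquad N:=n+m\le C\max\{m,\;m^{1-\theta}\kappa^{-\theta}\}.
$$

It suffices to show that $\varepsilon:=N\mathcal V\ge2^{-12}$. Suppose instead that $\varepsilon<2^{-12}$.

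We first remove the timing noise. For $w\in\mathbb R^d$, define

$$
R_t=\zeta\cdot W_t-w\cdot(X_t-\Lambda^tX_0).
$$

Choose $w$ by linear regression, so that $R_N$ is independent of $(X_0,X_N)$. By (5), $\mathrm e(M_N)$ is the product of $\mathrm e(R_N)$ and a unimodular function of $(X_0,X_N)$. Therefore

$$
1-2\pi^2\varepsilon\le|\mathbb E\,\mathrm e(M_N)|\le\exp(-2\pi^2\operatorname{var}R_N),
$$

and $\operatorname{var}R_N\le2\varepsilon$. Since $\operatorname{var}R_t=\sum_{k<t}|\zeta-B^T\Lambda^kw|^2$ is nondecreasing in $t$, the same bound holds for $R_n$.

Now set

$$
u(x)=\mathrm e\big(h(x)+w\cdot x\big),\qquad g_t(x)=\mathrm e\big(h(x)+t\mathcal E+w\cdot\Lambda^tx\big).
$$

Equation (5) reads $u(X_t)=g_t(X_0)\,\mathrm e(M_t-R_t)$. For $t\in\{n,N\}$ it follows that

$$
\|P^tu-g_t\|_1\le2\pi(1+\sqrt2)\sqrt\varepsilon<\tfrac14.
$$

The characteristic function of a centered Gaussian variable is positive, and $\cos(2\pi m\mathcal E)\le0$. Hence

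$$
\|g_N-g_n\|_1\ge\Big|\mathrm e(m\mathcal E)\,\mathbb E\,\mathrm e\big(w\cdot(\Lambda^N-\Lambda^n)X_0\big)-1\Big|\ge1.
$$

We conclude that $\|P^Nu-P^nu\|_1>1/2$. But $P$ contracts $L^1$, so this norm is at most $m\beta_n\le1/2$, a contradiction. ∎

## 5 Example: A Quiet Oscillator

Let $d\ge2$ and $L=\lfloor1/\kappa\rfloor$. We write $A\lessapprox A'$ to mean $A\le C(\log L)^CA'$.

The state of our oscillator predicts its own trajectory, with an error of about one step after $L^\theta$ steps. The event set uses this prediction to cancel counting errors on all shorter time scales. The difficulty is that each crossing must decide whether it is an event from its own position alone, and successive crossings make slightly different predictions.

### 5.1 The Oscillator

Let the $\xi_k$ now be scalar standard Gaussians, and define

$$
y_k=\sum_{j\ge0}a(j)\,\xi_{k-j},\qquad 
a(j)=L^{-1/2}e^{-j/L}\prod_{l=1}^{d-1}\big(1-e^{-(j+l)/L}\big).
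$$

The function $a(j)$ is a combination of $e^{-j/L},\dots,e^{-dj/L}$ and vanishes at $j=-1,\dots,1-d$. Thus $y$ is an autoregression of order $d$ with characteristic roots $e^{-1/L},\dots,e^{-d/L}$.

The state $X_k=(y_k,\dots,y_{k+d-1})$ has nonsingular covariance. After a linear change of coordinates it satisfies (1) with $\kappa_i=i/L\ge\kappa$. The noise has rank one for now; this is removed in SI Section S3.

By (3), (4) and Lemma 1 with $n=L$, we have $\chi(jL)^2\le Ce^{-j/4}$. Splitting the count into blocks of length $L$ and using the Markov property gives

$$
\mathcal V_0\le\frac CL\operatorname{var}S,\qquad S=\sum_{0\le k<L}f(X_k). \tag{6}
$$

For $x=(x_0,\dots,x_{d-1})$, put $v(x)=x_1-x_0$. Let $\hat v_x(t)$ be the polynomial of degree at most $d-2$ that equals $x_{t+1}-x_t$ at $t=0,\dots,d-2$. Write $v_k=y_{k+1}-y_k$. We say that step $k$ *covers* a level if that level lies in the closed interval between $y_k$ and $y_{k+1}$.

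A path is *regular* if the following conditions hold for $0\le k,\,k+t<L$.

- **(R1)** No level is covered by more than $C\log^2L$ of the steps $0,\dots,L-1$.
- **(R2)** $L^{-4}\le|v_k|\le1$.
- **(R3)** $|v_{k+t}-v_k|\lessapprox L^{-1}(|t|/L)^H$ and $|v_{k+t}-\hat v_{X_k}(t)|\lessapprox L^{-1}(|t|/L)^{d-3/2}$.

**Lemma 6.** *With suitable constants, the path is regular with probability at least $1-CL^{-2}$. The density of $Lv_k$ is bounded by $C$.*

The proof is in SI Section S2.

### 5.2 A Random Event Set

For $i\in\mathbb Z$, the *class* $i^\pm$ is the set of $x$ with $2^i<\pm v(x)\le2^{i+1}$. Its target event probability is

$$
p_i=\min\{1,\max\{0,1-i/L\}\},\qquad q_i=\min(p_i,1-p_i).
$$

We define $E$ on the positive classes, extend it by $E=-E$, and include the hyperplane $v=0$. A class with $p_i=1$ is included entirely, and a class with $p_i=0$ is excluded. For each remaining $i$ we have $q_iL\ge1$, and we carry out the following construction with independent randomness.

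**The tree.** Let $\ell=32\cdot2^i/q_i$. The intervals $[j\ell,(j+1)\ell)$ are the *leaves*. A *node* of height $h$ is an interval $[j2^h\ell,(j+1)2^h\ell)$, where $1\le2^h\le(q_iL)^\theta$. Nodes of maximal height are *roots*.

A node $I$ of positive height has children $I'$ and $I''$. It is *hosted* by the leaf immediately to the right of its midpoint. Each leaf hosts at most one node.

Give each node $I$ an independent uniform variable $U_I\in[0,1)$, and write $[b]_I=\lfloor b+U_I\rfloor$. This rounding of $b$ has mean $b$ and error less than $1$.

**Predicted counts.** Fix $x$ in class $i^+$. Let $\hat y_x:\mathbb R\to\mathbb R$ be the piecewise linear function with $\hat y_x(0)=x_0$ whose slope on $[t,t+1]$, for $t\in\mathbb Z$, is $\hat v_x(t)$ clipped to $[2^i,2^{i+1}]$. It is increasing, and its inverse is $2^{-i}$-Lipschitz. Put

$$
m_x(I)=q_i\,|\hat y_x^{-1}(I)|,\qquad \mu_x=q_i\ell/v(x)\in[16,32).
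$$

For a leaf $J$ that hosts $I$, define

$$
n_x(J)=[\mu_x]_J+[m_x(I)]_I-[m_x(I')]_{I'}-[m_x(I'')]_{I''}. \tag{7}
$$

Omit the last three terms if $J$ hosts no node. Since $m_x$ is additive, $n_x(J)$ has mean $\mu_x$ and differs from it by less than $4$. In particular,

$$
13\le n_x(J)\le\min(35,\,5\mu_x/4).
$$

**Marks.** Take further independent uniform variables $\Theta_j\in[0,1)$. With $\{\cdot\}$ denoting the fractional part, set

$$
\Omega(j+t)=2\operatorname{dist}\big(\Theta_j+t\{\Theta_{j+1}-\Theta_j\},\,\mathbb Z\big),\qquad0\le t\le1.
$$

The function $\Omega$ is $2$-Lipschitz, and each of its values is uniform on $[0,1]$. In the leaf $J=[j\ell,(j+1)\ell)$, with $n=n_x(J)$, the state $x$ places *marks* at

$$
\ell\Big(j+\frac{s+\Omega(j+s/n)}n\Big),\qquad s=0,\dots,n-1.
$$

If $p_i\le1/2$, we put $x\in E$ exactly when $[x_0,x_1)$ contains a mark. If $p_i>1/2$, we put $x\in E$ exactly when it contains none.

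**Lemma 7.** *The interval $[x_0,x_1)$ contains at most one mark, and $x\in E$ with probability exactly $p_i$.*

*Proof.* Consider consecutive marks lying in leaves with counts $n$ and $n'$, possibly the same leaf. By the Lipschitz bound, their distance is at least

$$
\frac{\ell(1-2/n)}{\max(n,n')}\ge\frac{11}{13}\cdot\frac{4\ell}{5\mu_x}>\frac{\ell}{2\mu_x}\ge v(x).
$$

Given the $U$'s, the marks in $J$ have constant intensity $n_x(J)/\ell$. The expected number of marks in $[x_0,x_1)$ is therefore $v(x)\mu_x/\ell=q_i$. ∎

### 5.3 The Counting Error Along One Path

Fix $\sigma$ and a regular path, and let $i(k)$ be the class index of $\sigma X_k$. A *run* is a maximal interval of steps in $[0,L)$ that lie in a single class. Define

$$
Z=S-\sum_{k<L}p_{i(k)},\qquad 
\Xi=\#\{\text{runs}\}+\frac1L\sum_{k<L}(q_{i(k)}L)^{1-\theta}\Big(1+\frac1{L|v_k|}\Big).
$$

**Lemma 8.** *With probability at least $1-CL^{-5}$ over the random set $E$, we have $Z^2\lessapprox\Xi$.*

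*Proof.* Classes with $q_i=0$ contribute nothing to $Z$. We reflect each run in a negative class into the corresponding positive class, which at most doubles the multiplicity in (R1).

For a leaf $J$ of the $i$th tree, let $C_J$ count the steps of index $i$ that find one of their marks in $J$. By Lemma 7, $Z$ has mean zero and equals a constant plus $\sum_J\pm C_J$. Each leaf has at most $1+2+\dots+35$ possible mark positions, so (R1) gives $C_J\lessapprox1$.

*Step 1: true counts.* Consider a run $\rho$ with $N_\rho$ steps and index $i$, where $q_i>0$. Along it, the linear interpolation of $\sigma y$ is increasing and sweeps out a half-open interval $\mathcal R_\rho$. This interval contains at most $N_\rho q_i2^{-h}$ nodes of height $h$. For such a node $I$, let $m_\rho(I)$ be $q_i$ times the time the run spends in $I$.

Call a leaf $J$ *interior* to $\rho$ if both $J$ and the node it hosts, if any, lie in $\mathcal R_\rho$. For an interior leaf, define $n_\rho(J)$ by (7), with $\mu_x$ replaced by $m_\rho(J)$ and $m_x$ by $m_\rho$. Then $|n_\rho(J)|\le36$.

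Call a node *cut* if it meets $\mathcal R_\rho$ without being contained in it. There are at most two cut nodes of each height. A non-interior leaf meeting $\mathcal R_\rho$ is either cut or hosts a cut node, so there are $O(\log L)$ such leaves.

*Step 2: the true counts telescope.* In the sum of $n_\rho(J)$ over interior leaves, the term $[m_\rho(I)]_I$ has a plus sign when $I$ is an interior leaf or a node of positive height in $\mathcal R_\rho$. It has a minus sign when the parent of $I$ lies in $\mathcal R_\rho$. Hence

$$
\sum_{J\text{ interior}}n_\rho(J)=\sum_{I\subset\mathcal R_\rho}\epsilon_{\rho,I}\,[m_\rho(I)]_I,\qquad\epsilon_{\rho,I}\in\{-1,0,1\}.
$$

A nonzero coefficient requires $I$ to be a root, a child of a cut node, or a non-interior leaf. Therefore

$$
\sum_I|\epsilon_{\rho,I}|\lessapprox1+N_\rho\,q_i(q_iL)^{-\theta}. \tag{8}
$$

*Step 3: predictions rarely disagree with the true counts.* Put $\nu=L2^i/\sigma$, so that $\nu\ge L|v_k|/2$ throughout the run. Let $J$ be interior, and let $x$ be the state $\sigma X_k$ at a step of $\rho$ that meets $J$. Define $\delta_{\rho,J}$ as the largest difference, over all such steps, between an argument in (7) and its counterpart in $n_\rho(J)$.

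The run spends time at most $32/q_i$ in $J$, and $m_\rho(J)$ is the average over $J$ of $q_i\ell$ divided by the slope. The first bound in (R3) thus gives

$$
|\mu_x-m_\rho(J)|\lessapprox\nu^{-1}(q_iL)^{-H}\le\nu^{-1}(q_iL)^{-\theta}.
$$

Suppose $J$ hosts a node $I$ of height $h$. The run passes the endpoints and the midpoint of $I$ at times $k+t$ with $|t|\le C2^h/q_i$. Within the run, clipping can only reduce the error of a predicted slope. Summing the second bound in (R3) gives

$$
|\hat y_x(t)-\sigma y(k+t)|\lessapprox\sigma\Big(\frac{2^h}{q_iL}\Big)^{d-1/2}.
$$

The inverse of $\hat y_x$ is $2^{-i}$-Lipschitz. So on each of $I$, $I'$ and $I''$,

$$
|m_x-m_\rho|\lessapprox\nu^{-1}2^h\Big(\frac{2^h}{q_iL}\Big)^{d-3/2}\le\nu^{-1}2^h(q_iL)^{-\theta}.
$$

The last step uses $2^h\le(q_iL)^\theta$ and the identity $(1-\theta)(d-3/2)=\theta$. Summing over nodes and heights,

$$
\sum_{J\text{ interior}}\delta_{\rho,J}\lessapprox\nu^{-1}N_\rho\,q_i(q_iL)^{-\theta}. \tag{9}
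$$

Moving the argument of a rounding by at most $\delta$ can change its value only for a set of $U_I$ of measure at most $2\delta$. Thus, with probability at least $1-8\delta_{\rho,J}$, every step of $\rho$ that meets $J$ computes $n_x(J)=n_\rho(J)$. These steps then use the same marks in $J$, and the run contributes exactly $n_\rho(J)$ to $C_J$.

*Step 4: concentration.* Define

$$
Y_J=C_J-\sum_{\rho:\,J\text{ interior}}n_\rho(J),\qquad 
T_I=\sum_\rho\epsilon_{\rho,I}\big([m_\rho(I)]_I-m_\rho(I)\big).
$$

By (R1), $|Y_J|\lessapprox1$ and $|T_I|\lessapprox1$. Since $Z$ has mean zero,

$$
Z=\sum_I\pm T_I+\sum_J\pm(Y_J-\mathbb EY_J),
$$

where expectations are over the random set.

By Step 3, the probability that $Y_J\ne0$ is at most $8\sum_\rho\delta_{\rho,J}$ plus the number of runs that meet $J$ without having it as an interior leaf. Together with Step 1, (8) and (9), this shows that the variances of all the terms add up to a quantity $\lessapprox\Xi$.

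Each term depends on at most six of the independent variables $U,\Theta$, and each variable enters at most three terms. The terms can therefore be divided into thirteen families, each consisting of independent variables.

Bernstein's inequality states that a sum of independent centered variables, bounded by $b$ and of total variance $s^2$, exceeds $\sqrt{2s^2t}+bt$ in absolute value with probability at most $2e^{-t}$. Apply it to each family with $t=5\log L$, and note that $\Xi\ge1$. ∎

### 5.4 One Set for All Noise Strengths

Write $p(\sigma)=p_{\lfloor\log_2\sigma\rfloor}$ and $\tilde q(\sigma)=\min(p(\sigma),1-p(\sigma))$. On a regular path, (R2) gives

$$
|p_{i(k)}-p(\sigma)|\lessapprox L^{-1}. \tag{10}
$$

On such a path, the class can change after step $k$ only if $v_k$ lies within a distance $\lessapprox L^{-1-H}$ of one of $O(\log L)$ fixed points. These points are $0$ and the numbers $\pm2^i/\sigma$ of modulus in $[L^{-4},1]$. By Lemma 6, the expected number of runs on regular paths is $\lessapprox L^{1-H}$.

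Lemma 6 also gives $\mathbb E[(L|v_k|)^{-1};\,|v_k|\ge L^{-4}]\lessapprox1$. Hence

$$
\mathbb E[\Xi;\text{ regular}]\lessapprox(\tilde qL)^{1-\theta}+L^{1-H}. \tag{11}
$$

Consider the grid $\sigma\in(1+1/L)^{\mathbb Z}$. If $\sigma\le1$ or $\sigma\ge2^{L+1}L^4$, then $Z=0$ on every regular path, whatever the random set. Only $O(L^2)$ grid points remain.

By Lemma 8 and Fubini's theorem, there is a single realization of $E$ such that, at every grid point, the regular paths violating $Z^2\lessapprox\Xi$ have probability at most $CL^{-3}$. Fix this realization. Since $|Z|\le L$, Lemma 6, (10) and (11) give

$$
\mathbb E\big(S-Lp(\sigma)\big)^2\lessapprox(\tilde qL)^{1-\theta}+L^{1-H} \tag{12}
$$

at every grid point.

For a general $\sigma$, let $\sigma'$ be the next grid point above it. The count $S$ is a fixed function of $\sigma(y_0,\dots,y_{L+d-2})$. The density of this Gaussian vector is at most $(\sigma'/\sigma)^{L+d-1}\le C$ times the density of the corresponding vector at $\sigma'$. Thus (12) holds at $\sigma$, with $p$ and $\tilde q$ evaluated at $\sigma'$.

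The left side of (12) dominates both $\operatorname{var}S$ and $L^2(\mathcal E-p)^2$. The second fact gives $\tilde qL\lessapprox qL+L^{1-H}$. The first, together with (6), then gives

$$
\mathcal V_0\lessapprox q^{1-\theta}L^{-\theta}+L^{-H}\qquad\text{for all }\sigma>0. \tag{13}
$$

In SI Section S3 we make $E$ bounded, connected and polyhedral, make the noise nondegenerate, and restore the timing term, all without losing (13). That completes the proof of Theorem 3.

## 6 Extensions

### 6.1 Unruliness for Every Shape

Fix an oscillator and a bounded Borel set $E$ containing a neighborhood of $0$, and shrink $E$ to $wE$. The temporal component $\sigma^2\mathcal E^2|z_G|^2$ of the TVGR is then $O(w^2)$, uniformly in $\sigma$. By Theorem 2, the peak of $\mathcal V$ stays above a positive constant independent of $w$.

For all small $w$, the maximum of the other two components therefore exceeds the supremum of the temporal one. This implies the unruliness criterion of [1], for every shape and either sign of the mixed term. In particular, it covers sufficiently narrow intervals in the "unclear" planar region.

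### 6.2 A Low Peak Requires a Slow Transition

In our example, $\mathcal E$ declines over a very wide range of noise strengths. Some such widening is unavoidable, by a fluctuation–response inequality in the spirit of [15].

Gaussian regression gives

$$
\sum_{j\ge1}\mathbb E\big[\,|\xi_{-j}|^2-(d+1)\,\big|\,X_0\big]=X_0^T\Gamma_{ss}^{-1}X_0-d,
$$

and the right side is the score for $\log\sigma$. With $M_1$ as in Section 4.2, stationarity and the Cauchy–Schwarz inequality yield

$$
\Big|\frac{d\mathcal E}{d\log\sigma}\Big|=\Big|\mathbb E\big[M_1\big(|\xi_0|^2-d-1\big)\big]\Big|\le\sqrt{2(d+1)\mathcal V}.
$$

If the peak is at most $\varepsilon$, then $\log\sigma$ must change by at least $(8(d+1)\varepsilon)^{-1/2}$ while $\mathcal E$ falls from $3/4$ to $1/4$.

## 7 Discussion

In the linearized model, part of the unruly peak is unavoidable because events are integers. Producing a fractional number of events per cycle with little variance requires the state to serve as a clock. With $d\ge2$ real modes and small $\kappa$, the best such clock keeps time for about $\kappa^{-\theta}$ cycles. Theorems 2 and 3 show that the reciprocal of this time is, up to logarithms, the least possible peak. In particular, the bound $\mathcal E(1-\mathcal E)$ of [1] fails by an unbounded factor for general event sets in oscillators of dimension three or more.

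The example is extremal and is not meant to be typical. It uses slow contraction, nearly rank-one noise and a finely structured set. We have made no claim about the underlying nonlinear differential equation. It remains open whether the logarithmic factor can be removed, and whether the same exponent governs the peak when complex multipliers are allowed.

# Supplementary Information

## S1 Bounds on Exponential Sums

We prove Lemma 1. Put $\lambda_i=e^{-\kappa_i}$, $s=\lfloor n/(4d)\rfloor$ and $T=k/s$, so that $4d\le T\le8dk/n$. For $0<\mu<1$, define

$$
\omega(\mu)=s\,\frac{1-\mu^{1/s}}{1-\mu}=\int_0^1(1-t+t\mu)^{1/s-1}dt,
\qquad
g(\mu)=s^{-r-1}\mu^T(1-\mu)^r\omega(\mu)^{r+1}.
$$

The integral shows that $|\omega^{(j)}(\mu)|\le j!\,\mu^{-j-1}$. For $j<d$, the $j$th derivative of $\mu^T\omega^{r+1}$ is therefore at most $CT^j\mu^{T-j-2}\le CT^j\mu^{T/2}$ in absolute value. Since $(1-\mu)\mu^{T/4}\le4/T$, we obtain

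$$
|g^{(j)}(\mu)|\le Cs^{-r-1}T^{d-1-r}e^{-\kappa k/4}\qquad(0<\mu\le e^{-\kappa s},\ j<d). \tag{S1}
$$

Let $R$ be the polynomial of least degree that interpolates $g$ at the distinct points among the $\lambda_i^s$. Its degree is less than $d$. By Newton's formula and the mean value theorem for divided differences, its coefficients also satisfy the bound (S1), with a larger constant. Now put

$$
\pi(z)=(1+z+\dots+z^{s-1})\,R(z^s)=\sum_{j<n}\pi_jz^j.
$$

Then $\pi(\lambda_i)=\lambda_i^k(1-\lambda_i)^r$, and hence $(-1)^r\Delta^r\phi(k)=\sum_{j<n}\pi_j\phi(j)$. Each coefficient of $R$ appears $s$ times in $\pi$, so

$$
\sum_j\pi_j^2\le Cs^{-2r-1}T^{2d-2-2r}e^{-\kappa k/2}.
$$

As $s$ is comparable to $n$ and $T$ to $k/n$, the Cauchy–Schwarz inequality finishes the proof. ∎

## S2 Regular Paths

We prove Lemma 6. The function $L^{1/2}a(j)$ is a polynomial in $e^{-j/L}$ with bounded coefficients and no constant term. Hence

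$$
|\Delta^ra(j)|\le CL^{-r-1/2}e^{-j/L}\qquad(j\ge1-d,\ r\le d). \tag{S2}
$$

The product formula gives, for $0\le j\le2L$,

$$
a(j)\asymp L^{-1/2}\Big(\frac{j+1}L\Big)^{d-1},\qquad 
|a(j)-a(j-1)|\le CL^{-3/2}\Big(\frac{j+1}L\Big)^{d-2}. \tag{S3}
$$

### S2.1 Speeds and Predictions

Because of the zeros of $a$, we have $\Delta^ry_k=\sum_{j\ge1-d}\Delta^ra(j)\,\xi_{k-j}$ for $r<d$. By (S2),

$$
\|\Delta^ry_k\|_2\le CL^{-r},\qquad 
\|\Delta^{d-1}y_{k+t}-\Delta^{d-1}y_k\|_2^2\le C\big(|t|L^{1-2d}+t^2L^{-2d}\big). \tag{S4}
$$

The first term in the second bound accounts for the $|t|$ new innovations. The other accounts for the change in the coefficients of the old ones.

Also, $\operatorname{var}v_k\ge(a(L)-a(0))^2/L\ge cL^{-2}$. This proves the density bound, and shows that (R2) fails with probability at most $CL^{-2}$.

For $|t|\le L$, (S4) gives $\|v_{k+t}-v_k\|_2\le CL^{-1}(|t|/L)^H$.

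The prediction error $t\mapsto v_{k+t}-\hat v_{X_k}(t)$ vanishes at $t=0,\dots,d-2$. Its difference of order $d-2$ is $\Delta^{d-1}y_{k+t}-\Delta^{d-1}y_k$. Summing $d-2$ times, forward or backward from $0$, bounds its $L^2$ norm by $CL^{-1}(|t|/L)^{d-3/2}$.

Gaussian tail bounds and a union bound now give (R3) with probability at least $1-L^{-2}$.

### S2.2 Repeated Crossings of a Level

Fix a level $\eta$ and an arbitrary initial state $X_0$. For $1\le t\le L+1$, write

$$
y_{d-1+t}-\eta=b_t+G_t,
$$

where $b_t$ is the conditional mean and $G_t$ is a centered Gaussian variable of variance $s_t^2=\sum_{j<t}a(j)^2$. By (S3), $\|G_{t+1}-G_t\|_2\le Cs_t/t$. The angle $\vartheta_t$ in $L^2$ between $G_t$ and $G_{t+1}$ is therefore at most $C/t$.

Two standard Gaussians at angle $\vartheta$ are separated by a given level with probability at most $\vartheta/\pi$. This follows by conditioning on the radius in the plane they span. Put $\alpha_t=b_t/s_t$, and let $\Phi$ be the standard normal distribution function. The probability that step $d-1+t$ covers $\eta$ is then at most

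$$
|\Phi(\alpha_{t+1})-\Phi(\alpha_t)|+C/t.
$$

Both $b_t$ and $s_t^2$ are polynomials in $e^{-t/L}$, of degrees at most $d$ and $2d$ respectively. Whenever the sequence $\alpha_t$ crosses a generic value $\gamma$, either $b_t$ or $b_t^2-\gamma^2s_t^2$ changes sign. This happens at most $3d$ times. The total variation of $\Phi(\alpha_t)$ is thus at most $3d$.

From any initial state, the expected number of the first $L$ steps that cover $\eta$ is consequently at most some $K\le C\log L$. Markov's inequality and the strong Markov property show that this number reaches $j\lceil2K+1\rceil$ with probability at most $2^{-j}$.

Apply this at time $k$ with $\eta=y_k$. A stationary scalar Gaussian sequence is reversible, so the same bound holds for the $L$ steps before time $k$. With probability at least $1-L^{-2}$, no $y_k$ with $0\le k\le L$ is therefore covered by more than $C\log^2L$ of the steps in $[0,L)$. Among finitely many closed intervals, the maximal covering multiplicity is attained at an endpoint. This proves (R1). ∎

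## S3 Completing the Example

The value of $L$ is fixed in this section, and each approximation is made uniformly in $\sigma$. Errors smaller than $L^{-1}$ in $\mathcal E$ and $\mathcal V_0$ do not affect (13).

**The shape of $E$.** The functional $\sqrt{\mathcal V_0}$ is a seminorm in $f$. By (6), it is at most $C\sqrt L\,\|f\|_2$. We may therefore replace $E$ by any set $E'$ for which $\sup_\sigma\mathbb P(\sigma X_0\in E\triangle E')$ is small enough.

Our set contains the slab $\{|v|\le2\}$ and lies in $\{|v|\le2^L\}$. Its part outside the ball of radius $R$ lies in the cone $\{|v(x)|\le2^L|x|/R\}$. The probability of this cone does not depend on $\sigma$ and tends to $0$ as $R\to\infty$. We may thus assume that $E$ is bounded.

Outside a fixed neighborhood of $0$, the density of $\sigma X_0$ is bounded uniformly in $\sigma$. Keep a small cube around $0$, and approximate the rest of $E$ in Lebesgue measure by a symmetric finite union of boxes. Since $d\ge2$, the boxes can be joined, symmetrically, by further boxes of arbitrarily small volume. The result is a bounded, connected, symmetric, polyhedral set.

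**Nondegenerate noise.** In the coordinates of (1), replace $BB^T$ by $BB^T+\varepsilon I$. The new process can be realized as $X+\sqrt\varepsilon X'$, where $X'$ is an independent stationary autoregression.

For any $a\ne0$, the probability that a level separates $a\cdot X_0$ from $a\cdot(X_0+\sqrt\varepsilon X_0')$ tends to $0$ with $\varepsilon$, uniformly in the level. Since $E$ is polyhedral, $\mathcal E$ and each covariance $\operatorname{cov}(f(X_0),f(X_k))$ converge uniformly in $\sigma$. By (4), these covariances have a common geometric bound for all small $\varepsilon$. So $\mathcal V_0$ also converges uniformly, and we fix a sufficiently small $\varepsilon>0$.

**The timing term.** Replacing $E$ by $wE$ only reparameterizes $\mathcal E$ and $\mathcal V_0$ as functions of $\sigma$. It multiplies $\sup_\sigma\sigma\mathcal E$, which is finite because $E$ is bounded, by $w$. Given $z_G$, choose $w$ so small that $\sigma\mathcal E|z_G|\le L^{-1}$ for all $\sigma$. Then (2) and (13) give the bound in Theorem 3. ∎
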